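\documentclass[final,3p,times,authoryear]{elsarticle}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\Ga}{\varGamma}
\newcommand{\Pa}{\varPi}
\newcommand{\Bloss}{B_{\mathrm{loss}}}
\newcommand{\Est}{\mathcal{E}}

\begin{document}

\begin{frontmatter}

\title{A Short Proof of the Upper Generalization Bounds for Neural Oscillators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A neural oscillator feeds an input function into a second-order ordinary
differential equation (ODE) and reads the state out through a multilayer
perceptron (MLP). Huang, Zuev, Xia, and Beer bounded its generalization error by
an approximation error plus an explicit multiple of $N^{-1/2}$, where $N$ is the
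sample size. Their proof passes through Rademacher complexity, an
infinite-dimensional contraction inequality, and Dudley's entropy integral. In
this study, these tools are replaced by one observation: the increments of a
Lipschitz family of losses over a small cube of parameters, when doubled and
rescaled, form a family of the same kind. The worst exponential moment $S$ of the
uniform deviation therefore satisfies an inequality $S\le C\sqrt S$, which is
solved at once. Hoeffding's lemma is the only concentration result needed. Both
generalization theorems and their Wasserstein-1 corollaries follow for every
sample size and confidence level, under the original hypotheses and with smaller
constants.
\end{abstract}

\begin{keyword}
Neural oscillator \sep PAC generalization bound \sep Lipschitz parameterization
\sep Exponential moment \sep Rescaling
\end{keyword}

\end{frontmatter}

\section{Introduction}
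\label{sec1}

Many learning problems in science and engineering ask for a mapping from one
function of time to another, such as the mapping from the load on a structure to
its response. Neural oscillators represent such mappings by trainable
second-order ODEs. \citet{lanthaler2023} proved that they are universal
approximators of causal continuous operators. \citet{huang2025} obtained
approximation rates for the architecture in which the ODE is followed by an MLP.
For the same architecture, \citet{huang2026} established probably approximately
correct (PAC) bounds on the error of a model fitted to $N$ samples. Their
Theorems 1 and 2 are the subject of the present study.

The proof of \citet{huang2026} begins with a Rademacher generalization theorem,
which rests on symmetrization and McDiarmid's inequality. The output functions
are then expanded in an orthonormal basis, the contraction inequality of
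\citet{maurer2016} is applied, and the resulting infinite random series is shown
to be a sub-Gaussian process. Finally, perturbation estimates for the oscillator
are converted into covering numbers, and the entropy integral of
\citet{dudley1967} is estimated. Two other routes have been used for related
models. \citet{marion2023} treated neural ODEs with Gr\"onwall's inequality and a
single net in parameter space. That argument is elementary, but it leaves a
factor $\sqrt{\ln N}$ that is absent from the theorems considered here.
\citet{long2020} treated losses that are Lipschitz in their parameters and
obtained a bound without this factor. They deduced it from an empirical process
theorem of \citet{gine2001}, with an unspecified constant and for sufficiently
large $N$. Thus the elementary route loses a logarithm, while the routes that
avoid the loss rely on empirical process theory.

In this study, the logarithm is avoided by an elementary argument. The parameter
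cube is subdivided once, at a scale independent of $N$, and the remainder on each
small cube is recognized as another instance of the original problem. In
Section~\ref{sec2}, the architecture and the two approximation settings are
recalled, and the result is stated informally. In Section~\ref{sec3}, three
lemmas, the two theorems, and a corollary are stated, and the sources of the
ideas are discussed. Conclusions are drawn in Section~\ref{sec4}. Complete proofs
are given in \ref{appA}.

\textbf{Notations:} For a vector $\mathbf a$, the symbols $|\mathbf a|$,
$|\mathbf a|_2$, and $|\mathbf a|_\infty$ denote the sum of the absolute values
of its entries, its Euclidean norm, and its largest absolute entry, respectively.
$C([0,T];\R^p)$ is the space of continuous functions with the uniform norm, and
$\|\bv\|_{L^2}^2=\int_0^T|\bv(t)|_2^2\,\mathrm dt$. A prime denotes a time
derivative.

\section{Neural Oscillator}
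\label{sec2}

The oscillator sends $\bu\in C([0,T];\R^p)$ to $\by\in C([0,T];\R^q)$ according
to
\begin{equation}
\bx''(t)=\Ga[\bx(t),\bx'(t),\bu(t)],\qquad
\by(t)=\Pa[\bx(t),\bu(0),t],\qquad \bx(0)=\bx'(0)=\mathbf 0\in\R^r.
\label{eq:osc}
\end{equation}
Here $\Ga:\R^{2r+p}\to\R^r$ is an MLP with two affine layers, and
$\Pa:\R^{r+p+1}\to\R^q$ is an MLP with $h\ge2$ affine layers. The activation
$\max(0,\cdot)$ is applied entrywise between consecutive layers. Since $\Ga$ is
globally Lipschitz, the ODE has a unique solution on $[0,T]$. The largest input,
hidden, or output width of the two MLPs is denoted by $w$. All weights and biases
are collected in a vector $\theta\in\R^d$, and the output is written as
$\by_\theta[\bu]$. Counting inputs and parameters gives
\begin{equation}
w\ge 2r+p\ge p+2,\qquad d\le(h+2)w(w+1)\le4hw^2 .
\label{eq:count}
\end{equation}

\textbf{Assumption 1:} $T\ge1$, and $K\subset C([0,T];\R^p)$ is compact. A
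constant $B_K\ge1$ satisfies $|\bu(t)|_\infty\le B_K$ for all $\bu\in K$ and
$t\in[0,T]$.

\textbf{Assumption 2:} The target $\Phi:K\to C([0,T];\R^q)$ is continuous, and
$|\Phi[\bu](t)|_\infty\le B_{\Phi(K)}$ for all $\bu\in K$ and $t\in[0,T]$.

\citet{huang2026} consider two settings, taken from Theorems 1 and 2 of
\citet{huang2025}. Each imposes further regularity on the target and prescribes
the MLP sizes and a uniform accuracy $\varepsilon$. Only the sizes and the
accuracy are needed below.

\textbf{Setting 1 (Causal and uniformly continuous operators):} For integers
$M_\Ga$ and $H_\Pa$, the sizes are $r=pM_\Ga$ and $h=H_\Pa+1$, with hidden widths
$w_\Ga=2pM_\Ga$ and $w_\Pa=q(pM_\Ga+p+4)$. Hence
$w=\max[p(2M_\Ga+1),q(pM_\Ga+p+4)]$. The accuracy is
\begin{equation}
\varepsilon=\varepsilon_{\by}
=\phi_\Phi\left\{O\left[\frac{pL_KT(\ln M_\Ga)^2}{M_\Ga}\right]\right\}
+O\left\{\frac{qp^3M_\Ga^5}{H_\Pa^{1/[p(M_\Ga+1)+1]}}\right\},
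\label{eq:epsy}
\end{equation}
where $\phi_\Phi$ is a modulus of continuity of $\Phi$ and $L_K$ is a Lipschitz
constant of the inputs. The implied constants in $\varepsilon_{\by}$ are left
unchanged throughout this study.

\textbf{Setting 2 (Incrementally stable second-order systems):} The target is the
input-output mapping of a uniformly asymptotically incrementally stable system
$\hat\bx''=\mathbf g(\hat\bx,\hat\bx',\bu)$, $\hat\by=\mathbf h(\hat\bx)$, with
stability bound $B_{\beta_{\mathbf g}}$, where $\mathbf h$ has Lipschitz constant
$L_{\mathbf h}$. For positive tolerances $\varepsilon_1,\varepsilon_2$ and
constants $C_\Ga,C_\Pa$ associated with the system, the depth is $h=2$, and the
hidden widths and the accuracy are
\begin{equation}
w_\Ga=8r\lceil C_\Ga\varepsilon_1^{-2}\rceil>8r,\qquad
w_\Pa=8q\lceil C_\Pa\varepsilon_2^{-2}\rceil>8q,\qquad
\varepsilon=L_{\mathbf h}B_{\beta_{\mathbf g}}\sqrt r\,\varepsilon_1+q\varepsilon_2 .
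\label{eq:set2}
\end{equation}
Hence $w=\max(2r+p,w_\Pa,w_\Ga)$.

\textbf{Informal Statement of Theorems 1 and 2:} \textit{In either setting, with
probability at least $1-\delta$, an oscillator with bounded parameters and outputs
that minimizes the mean-square loss on $N$ independent samples has generalization
error at most}
\[
T\varepsilon^2+O\left(Tq\sqrt{\frac{d\ln m+\ln(\delta^{-1})}{N}}\right),
\]
\textit{where $m$ measures the sensitivity of the output to the parameters and
does not depend on $N$.}

\section{Upper Generalization Bounds by Rescaling}
\label{sec3}

In this section, the remaining assumptions and the loss functions are introduced
first. Lemma 1 then bounds the uniform deviation of an arbitrary Lipschitz family
of bounded functions. Lemma 2 shows that the oscillator is Lipschitz in its
parameters, and Lemma 3 combines the two. Theorems 1 and 2 are obtained by
inserting the accuracies of Settings 1 and 2.

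\textbf{Assumption 3:} The samples $\bu_1,\dots,\bu_N$ are drawn independently
from a Borel probability measure $\mu$ on $K$.

\textbf{Assumption 4:} The candidate oscillators are indexed by a set
$\Theta\subseteq[-B,B]^d$, and $|\by_\theta[\bu](t)|_\infty\le B_\Pa$ for all
$\theta\in\Theta$, $\bu\in K$, and $t\in[0,T]$, where $B,B_\Pa>0$. The sum
$B_\Pa+B_{\Phi(K)}$ is denoted by $\Bloss$.

\textbf{Assumption 5:} The class attains the accuracy $\varepsilon$, that is, some
$\theta^*\in\Theta$ satisfies $|\Phi[\bu](t)-\by_{\theta^*}[\bu](t)|\le\varepsilon$
for all $\bu\in K$ and $t\in[0,T]$.

Assumptions 1--5 are contained in the hypotheses of Theorems 1 and 2 of
\citet{huang2026}, where $w$, $h$, and $B$ are written as $w_{\max}$, $h_\Pa$, and
$B_{\max}$. In particular, Assumption 5 is the last clause of their Assumption 9,
which requires the class to be large enough to achieve the approximation result of
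the chosen setting.

The loss at one input, the generalization error, and the empirical loss are,
respectively,
\begin{equation}
\vartheta_\theta(\bu)=\|\Phi[\bu]-\by_\theta[\bu]\|_{L^2}^2,\qquad
\ell(\theta)=\int_K\vartheta_\theta\,\mathrm d\mu,\qquad
\hat\ell(\theta)=\frac1N\sum_{i=1}^N\vartheta_\theta(\bu_i).
\label{eq:loss}
\end{equation}
A learned oscillator is any $\hat\theta\in\arg\min_{\theta\in\Theta}\hat\ell(\theta)$.
For a bounded Borel function $f$ on $K$, its deviation is
\begin{equation}
Z(f)=\int_Kf\,\mathrm d\mu-\frac1N\sum_{i=1}^Nf(\bu_i),
\label{eq:Z}
\end{equation}
which is linear in $f$ and vanishes on constants.

\textbf{Definition 1 (Admissible family):} Let $d\ge1$ and $m\ge2$ be integers. A
family $(f_\zeta)_{\zeta\in A}$ of Borel functions on $K$, indexed by a nonempty
set $A\subseteq[0,1]^d$, is $(d,m)$-admissible if
\begin{equation}
|f_\zeta(\bu)|\le\frac12,\qquad
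|f_\zeta(\bu)-f_\eta(\bu)|\le\frac m4|\zeta-\eta|_\infty
\qquad\text{for all }\zeta,\eta\in A\text{ and }\bu\in K .
\label{eq:adm}
\end{equation}

\textbf{Lemma 1:} \textit{Under Assumption 3, for each $(d,m)$-admissible family
and each $\delta\in(0,1)$, with probability at least $1-\delta$,}
\begin{equation}
\sup_{\zeta\in A}Z(f_\zeta)\le2\sqrt{\frac{d\ln m+0.5\ln(\delta^{-1})}{N}} .
\label{eq:lem1}
\end{equation}

\textbf{Lemma 2:} \textit{Under Assumption 1, for all
$\theta,\bar\theta\in[-B,B]^d$, $\bu\in K$, and $t\in[0,T]$,}
\begin{equation}
|\by_\theta[\bu](t)-\by_{\bar\theta}[\bu](t)|\le L|\theta-\bar\theta|_\infty,
\qquad L=2w^2h^2(w^hB^h+1)B_Ke^{2T(w^2B^2+1)} .
\label{eq:lem2}
\end{equation}

To allow a direct comparison, the bounds are expressed through the constant that
is denoted by $\Delta_{\Pa\circ\Phi_\Ga}$ in the theorems of \citet{huang2026},
namely
\begin{equation}
\Delta=30w^{5.5}h^2(w^hB^h+1)(w^2B^2+1)T^2e^{2T(w^2B^2+1)}B_\Pa^{-1}B_K(B^3+1).
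\label{eq:Delta}
\end{equation}

\textbf{Lemma 3:} \textit{Under Assumptions 1--4, for each $\delta\in(0,1)$, with
probability at least $1-\delta$, every $\theta\in\Theta$ satisfies
$\ell(\theta)\le\hat\ell(\theta)+\Est$, where}
\begin{equation}
\Est=2\frac{Tq\Bloss^2}{\sqrt N}
\left[2w\sqrt{h\ln(3+6B\Delta)}+\sqrt{0.5\ln(\delta^{-1})}\right].
\label{eq:E}
\end{equation}

\textbf{Theorem 1:} \textit{Under Assumptions 1--5 in Setting 1, for every
$N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every learned
oscillator satisfies $\ell(\hat\theta)\le T\varepsilon_{\by}^2+\Est$. In
particular,}
\begin{equation}
\ell(\hat\theta)\le T\varepsilon_{\by}^2+3\frac{Tq\Bloss^2}{\sqrt N}
\left[86w^{1.5}h\sqrt{\ln(3+6B\Delta)}+\sqrt{0.5\ln(2\delta^{-1})}\right].
\label{eq:thm1}
\end{equation}

\textbf{Theorem 2:} \textit{Under Assumptions 1--5 in Setting 2, for every
$N\ge1$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every learned
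oscillator satisfies $\ell(\hat\theta)\le T\varepsilon^2+\Est$. In particular,}
\begin{equation}
\begin{aligned}
\ell(\hat\theta)\le{}&16T\left(
\frac{L_{\mathbf h}^2B_{\beta_{\mathbf g}}^2r^2C_\Ga}{w_\Ga-8r}
+\frac{q^3C_\Pa}{w_\Pa-8q}\right)\\
&+3\frac{Tq\Bloss^2}{\sqrt N}
\left[172w^{1.5}\sqrt{\ln(3+6B\Delta)}+\sqrt{0.5\ln(2\delta^{-1})}\right].
\end{aligned}
\label{eq:thm2}
\end{equation}

\textbf{Remark 1:} Eqs.~\eqref{eq:thm1} and \eqref{eq:thm2} are exactly the
conclusions of Theorems 1 and 2 of \citet{huang2026}. The first term of $\Est$ is
smaller than its counterpart there by the factor $64.5\sqrt{wh}$. Part of this
factor only reflects generous rounding in their Lemma 10, whose proof contains an
estimate of order $\sqrt{qd}$. The reduction from $\sqrt{qd}$ to $\sqrt d$ comes
from working with the scalar loss instead of the $q$ output functions.

\textbf{Remark 2:} The strategy of viewing the loss as a Lipschitz function of
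the parameters is that of \citet{long2020}, who attribute it to
\citet{barron1999}. Lemma 2 is a condensed form of the layerwise and Gr\"onwall
estimates in Lemmas 5--9 of \citet{huang2026}; see also \citet{marion2023}. The
inequality in Lemma 1 is known up to its constant, and the simplification lies in
its proof. If the recursion in that proof were iterated instead of solved, it
would become the chaining of Kolmogorov and \citet{dudley1967}, in an
exponential-moment form close to Theorem 2.2 of \citet{golubev2009}. Bounding a
finite worst-case constant in terms of itself is also a familiar device, as in
the net estimate for the norm of a matrix \citep[Lemma 4.4.1]{vershynin2018} and
in induction on scales in harmonic analysis. Here it removes the sequence of
nets, the passage to the limit, and the entropy integral. It also gives the tail
bound directly, so that no separate concentration inequality for the supremum is
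required.

The bounds for quantities of interest in Corollaries 1 and 2 of \citet{huang2026}
are recovered as follows.

\textbf{Corollary 1:} \textit{Let $\Psi:C([0,T];\R^q)\to\R^s$ satisfy
$|\Psi(\bv)-\Psi(\bar\bv)|_2\le L_\Psi\|\bv-\bar\bv\|_{L^2}$. For a given learned
oscillator, let $\rho$ and $\hat\rho$ be the laws of $\Psi(\Phi[\bu])$ and
$\Psi(\by_{\hat\theta}[\bu])$ under $\bu\sim\mu$. On the event in Theorem 1 or
Theorem 2, the squared Wasserstein-1 distance $W_1^2(\rho,\hat\rho)$ is at most
$L_\Psi^2$ times either bound of that theorem.}

\section{Conclusions}
\label{sec4}

In this study, the two PAC generalization bounds for the neural oscillator are
derived from a Lipschitz estimate in the parameters and a one-step inequality for
an exponential moment. Apart from the Cauchy--Schwarz and Markov inequalities, the
only outside estimates used are Hoeffding's lemma and Gr\"onwall's inequality. The
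rate $N^{-1/2}$ and the approximation terms are preserved, and the estimation
error is reduced. Since Lemma 1 makes no reference to the architecture, it applies
to any model whose loss is bounded and Lipschitz on a bounded subset of a
finite-dimensional parameter space.

\appendix
\section{Proofs of the Results in Section \ref{sec3}}
\label{appA}

\subsection{Proof of Lemma 1}

\textbf{Proof:} Hoeffding's lemma \citep{hoeffding1963} states that a random
variable $X$ with values in an interval of length one satisfies
$\E e^{\lambda(X-\E X)}\le e^{\lambda^2/8}$ for all real $\lambda$. By
independence,
\begin{equation}
\E e^{\lambda Z(f)}\le e^{\lambda^2/(8N)}\qquad\text{whenever }|f|\le1/2 .
\label{eq:hoeff}
\end{equation}
Fix $\lambda>0$ and define
\begin{equation}
S=\sup\left\{\E\sup_{\zeta\in A}e^{\lambda Z(f_\zeta)}:\
(f_\zeta)_{\zeta\in A}\text{ is }(d,m)\text{-admissible}\right\},
\label{eq:S}
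\end{equation}
where both the index set and the functions vary. Each inner supremum is
measurable, because by continuity in $\zeta$ it can be taken over a countable
dense subset of $A$. Since $|Z(f_\zeta)|\le1$, it holds that
$0<S\le e^\lambda<\infty$.

Take an admissible family, and cover $[0,1]^d$ by $m^d$ cubes of side $1/m$. For a
cube $Q=\nu+[0,1/m]^d$ that meets $A$, fix a nonrandom point $\eta\in A\cap Q$ and
consider the doubled increments
\begin{equation}
2(f_\zeta-f_\eta),\qquad\zeta\in A\cap Q .
\label{eq:double}
\end{equation}
They are bounded in absolute value by $2\cdot(m/4)\cdot(1/m)=1/2$. When they are
indexed by $m(\zeta-\nu)\in[0,1]^d$ instead of $\zeta$, their Lipschitz constant
is at most $2\cdot(m/4)/m=1/2\le m/4$. \emph{They therefore form a
$(d,m)$-admissible family again.} Consequently,
\begin{equation}
\begin{aligned}
\E\sup_{\zeta\in A\cap Q}e^{\lambda Z(f_\zeta)}
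&=\E\left[e^{\lambda Z(f_\eta)}\sup_{\zeta\in A\cap Q}e^{\lambda Z(f_\zeta-f_\eta)}\right]\\
&\overset{(a)}{\le}\left[\E e^{2\lambda Z(f_\eta)}\right]^{1/2}
\left[\E\sup_{\zeta\in A\cap Q}e^{\lambda Z(2(f_\zeta-f_\eta))}\right]^{1/2}
\overset{(b)}{\le}e^{\lambda^2/(4N)}\sqrt S,
\end{aligned}
\label{eq:cell}
\end{equation}
where Step (\textit{a}) is the Cauchy--Schwarz inequality and Step (\textit{b})
uses Eqs.~\eqref{eq:hoeff} and \eqref{eq:S}. The supremum over $A$ is at most the
sum of the suprema over the cubes. Summing Eq.~\eqref{eq:cell} and then taking the
supremum over all admissible families gives
\begin{equation}
S\le m^de^{\lambda^2/(4N)}\sqrt S,\qquad\text{and hence}\qquad
S\le m^{2d}e^{\lambda^2/(2N)} .
\label{eq:solve}
\end{equation}
Let $\tau$ be the right-hand side of Eq.~\eqref{eq:lem1}, and choose
$\lambda=N\tau$. By Markov's inequality, the probability that
$\sup_{\zeta\in A}Z(f_\zeta)>\tau$ is at most
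$Se^{-\lambda\tau}\le m^{2d}e^{-N\tau^2/2}=\delta$.
\hfill$\blacksquare$

\subsection{Proof of Lemma 2}

\textbf{Proof:} Put $\varsigma=|\theta-\bar\theta|_\infty$, $a=wB$,
$c=\max(1,a)$, and $\gamma=a^2+1$, so that $c\le c^2\le\gamma$. A bar marks the
quantities that belong to $\bar\theta$.

Let $F$ be either of the two MLPs, with $k$ layers and input $\bxi_0$, and let
$\bxi_j$ be the output of its $j$th layer. A matrix $\mathbf W$ with at most $w$
rows and entries in $[-B,B]$ satisfies $|\mathbf W\bxi|\le wB|\bxi|$, and the same
estimate with $\varsigma$ in place of $B$ applies to $\mathbf W-\bar{\mathbf W}$.
Since the activation is $1$-Lipschitz and vanishes at zero,
\[
|\bxi_j|\le a(|\bxi_{j-1}|+1),\qquad
|\bxi_j-\bar\bxi_j|\le a|\bxi_{j-1}-\bar\bxi_{j-1}|+w\varsigma(|\bxi_{j-1}|+1).
\]
The first recursion gives $|\bxi_j|\le a^j|\bxi_0|+jc^j$, and therefore
$|\bxi_{j-1}|+1\le c^{j-1}(|\bxi_0|+k)$ for $1\le j\le k$. Inserting this into the
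second recursion yields
\begin{equation}
|F(\bxi_0)|\le a^k|\bxi_0|+kc^k,\qquad
|F(\bxi_0)-\bar F(\bar\bxi_0)|\le a^k|\bxi_0-\bar\bxi_0|+kwc^{k-1}(|\bxi_0|+k)\varsigma .
\label{eq:mlp}
\end{equation}

Gr\"onwall's inequality is used in the following form: if a continuously
differentiable function $\bv$ satisfies $\bv(0)=\mathbf 0$ and
$|\bv'|\le\gamma(|\bv|+\beta)$ on $[0,T]$, with a constant $\beta\ge0$, then
$|\bv|+\beta\le\beta e^{\gamma T}$ on $[0,T]$. The state $\bz=(\bx,\bx')$ obeys
$\bz'=(\bx',\Ga[\bz,\bu])$. The first bound in Eq.~\eqref{eq:mlp} with $k=2$ gives
$|\bz'|\le\gamma(|\bz|+pB_K+2)$. Since $pB_K+2\le wB_K$ by Eq.~\eqref{eq:count},
\begin{equation}
|\bz|+pB_K+2\le R,\qquad\text{where }R=wB_Ke^{\gamma T}.
\label{eq:state}
\end{equation}
The second bound in Eq.~\eqref{eq:mlp} then gives
$|\bz'-\bar\bz'|\le\gamma(|\bz-\bar\bz|+2wR\varsigma)$, so that
$|\bz-\bar\bz|\le2wRe^{\gamma T}\varsigma$.

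Finally, by Eq.~\eqref{eq:state} and $1\le T\le R$, the input
$\bxi_0=(\bx(t),\bu(0),t)$ of $\Pa$ satisfies $|\bxi_0|+h\le R+T+(h-2)\le hR$.
Eq.~\eqref{eq:mlp} with $k=h$ gives
\[
|\by(t)-\bar\by(t)|\le2a^hwRe^{\gamma T}\varsigma+h^2wc^{h-1}R\varsigma
\le2h^2wc^hRe^{\gamma T}\varsigma\le L\varsigma,
\]
where the last step uses $c^h\le a^h+1$.
\hfill$\blacksquare$

\subsection{Proof of Lemma 3}

\textbf{Proof:} Put $V=Tq\Bloss^2$. For $\theta\in\Theta$, every entry of
$\Phi[\bu](t)-\by_\theta[\bu](t)$ lies in $[-\Bloss,\Bloss]$, and squaring is
$2\Bloss$-Lipschitz on this interval. Together with Lemma 2, this gives
\[
0\le\vartheta_\theta\le V,\qquad
|\vartheta_\theta-\vartheta_{\bar\theta}|\le2T\Bloss L|\theta-\bar\theta|_\infty
\qquad\text{for }\theta,\bar\theta\in\Theta .
\]
Index the functions $f_\zeta=\vartheta_\theta/V-1/2$ by the points
$\zeta\in[0,1]^d$ with $\zeta_i=(\theta_i+B)/(2B)$. They are bounded in absolute
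value by $1/2$, and their Lipschitz constant in $\zeta$ is at most
\[
\frac{4BL}{q\Bloss}\le\frac{4BL}{B_\Pa}\le\frac{B\Delta}{4},
\]
because Eqs.~\eqref{eq:lem2} and \eqref{eq:Delta} show that
$B_\Pa\Delta\ge15w^{3.5}L\ge16L$. The family is thus $(d,m)$-admissible with
$m=\lfloor3+6B\Delta\rfloor$. Since $\ell(\theta)-\hat\ell(\theta)=VZ(f_\zeta)$, the
claim follows from Lemma 1, the bound $d\le4hw^2$, and the subadditivity of the
square root.
\hfill$\blacksquare$

\subsection{Proof of Theorem 1}

\textbf{Proof:} Assumption 5 and $|\cdot|_2\le|\cdot|$ give
$\vartheta_{\theta^*}\le T\varepsilon^2$ on $K$. Hence, on the event in Lemma 3,
\begin{equation}
\ell(\hat\theta)\le\hat\ell(\hat\theta)+\Est\le\hat\ell(\theta^*)+\Est
\le T\varepsilon^2+\Est .
\label{eq:erm}
\end{equation}
In Setting 1, $\varepsilon=\varepsilon_{\by}$. Each of the two terms of $\Est$ is
at most the corresponding term in Eq.~\eqref{eq:thm1}.
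\hfill$\blacksquare$

\subsection{Proof of Theorem 2}

\textbf{Proof:} Eq.~\eqref{eq:erm} and the comparison of $\Est$ remain valid, now
with $86h=172$. By Eq.~\eqref{eq:set2}, $\varepsilon_1^2\le8rC_\Ga/(w_\Ga-8r)$ and
$\varepsilon_2^2\le8qC_\Pa/(w_\Pa-8q)$. Substituting these bounds into
$T\varepsilon^2\le2T(L_{\mathbf h}^2B_{\beta_{\mathbf g}}^2r\varepsilon_1^2+q^2\varepsilon_2^2)$
gives the first term of Eq.~\eqref{eq:thm2}.
\hfill$\blacksquare$

\subsection{Proof of Corollary 1}

\textbf{Proof:} The distance $W_1$ is the infimum of the mean Euclidean distance
over all couplings. The coupling through a common input and the Cauchy--Schwarz
inequality give
$W_1(\rho,\hat\rho)\le L_\Psi\int_K\vartheta_{\hat\theta}^{1/2}\,\mathrm d\mu
\le L_\Psi\,\ell(\hat\theta)^{1/2}$.
\hfill$\blacksquare$

\end{document}
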